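# A Chordal Decomposition for Regularized Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse semidefinite programs (SDPs) are solved by replacing $X\succeq0$ with conditions on small principal submatrices. This fails when the objective contains the regularization term $\|X\|_F^2$, or when $X$ is also bounded above. We give a decomposition that holds in both cases. It is exact when neighboring blocks are linked by matrix-valued measures. For a pattern with $n$ vertices and treewidth $\tau\ge1$ it yields, to accuracy $\varepsilon$, a system of $O(n)$ linear matrix inequalities of order $O(\tau\log^3(n/\varepsilon))$.

Combined with a known randomized solver, it solves primal-dual regularized SDPs, nearest correlation matrix problems and nuclear norm approximation problems in a number of arithmetic operations that is nearly linear in $n$ and in the number of constraints. The count is polynomial in $\tau$ and polylogarithmic in the accuracy, the regularization parameters, and the size of the data and of the solution. The data and the proximal center must be supported on the pattern, and all but a few constraints on its cliques. The dense solution is returned implicitly.

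## 1 Introduction

Many large semidefinite programs (SDPs) in control, power systems and combinatorial optimization are tractable only because their data are sparse [VA15]. The standard problem is

$$\underset{X\in\mathcal S^n}{\text{minimize}}\ \ C\bullet X\quad\text{subject to}\quad \mathcal AX=b,\quad X\succeq0, \tag{1}$$

where $(\mathcal AX)_i=A_i\bullet X$ for $i=1,\dots,m$. To dispense with rank and strict feasibility assumptions, Dehghani, Goffin and Orban [DGO12] replace (1) by

$$\begin{aligned}\underset{X,\,r}{\text{minimize}}\quad& C\bullet X+\tfrac12\rho\|X-X_0\|_F^2+\tfrac12\delta\|r+y_0\|^2\\ \text{subject to}\quad&\mathcal AX+\delta r=b,\quad X\succeq0,\end{aligned}\tag{2}$$

with $\rho,\delta>0$. The solution and its multiplier satisfy

$$X^*=\big(X_0+\rho^{-1}(\mathcal A^*y^*-C)\big)_+,\qquad y^*=y_0+\delta^{-1}(b-\mathcal AX^*), \tag{3}$$

where $H_+$ is the projection of $H$ onto the semidefinite cone.

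The two problems respond differently to sparsity. In (1), the entries of $X$ outside the sparsity pattern only have to exist, and the completion theorem of Grone, Johnson, Sá and Wolkowicz [GJSW84] eliminates them. In (2) all $n^2$ entries are charged, and $X^*$ is in general dense and of high rank.

In this paper we show that these entries can still be eliminated. We treat the more general problem

$$\underset{X\in\mathcal S^n}{\text{minimize}}\ \ \Phi(X):=C\bullet X+\tfrac12\rho\|X\|_F^2+\tfrac1{2\delta}\|\mathcal AX-b\|^2\quad\text{subject to}\quad -I\preceq X\preceq I, \tag{4}$$

with $\rho\ge0$ and $\delta>0$. It contains (2) after a change of variables, and for $\rho=0$ its dual is a nuclear norm problem. There are three results.

- Theorem 1 characterizes the partial matrices that have a completion with $-I\preceq X\preceq I$ and a given bound on $\|X\|_F$. The conditions are local and convex.
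- Theorem 2 turns these conditions into small linear matrix inequalities (LMIs), whose order is polylogarithmic in the accuracy.
- Theorem 3 solves (4) to high accuracy when the treewidth is bounded and all but a few constraints are local. Up to logarithmic factors, it takes $n^{3/2}+m$ operations with the textbook barrier method, and $n+m$ with the randomized solver of Gu and Song [GS22].

## 2 Motivation and related works

Problem (2) is the subproblem of the proximal method of multipliers, and problems of this kind underlie the SDP methods of [MPRW09, DGO12, PG22]. In the experiments of [DGO12], the primal parameter $\rho$ is set to zero. Our goal is to find out whether primal regularization must destroy the benefit of sparsity.

The conversion of (1) into a problem with small blocks is due to Fukuda et al. [FKMN01]. For bounded treewidth and local constraints, Zhang and Lavaei [ZL21] obtain a running time of order $n^{3/2}$. Gu and Song [GS22], building on Dong, Lee and Ye [DLY21], obtain a nearly linear one. Sun and Vandenberghe [SV15] apply chordal decomposition to nearness problems in which the distance is measured on the pattern only, or the answer is required to be sparse. None of these results covers the full Frobenius norm.

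The two-sided constraint does not decompose over cliques either. On the path with three vertices, prescribe a zero diagonal and $x_{12}=x_{23}=1$. Both specified $2\times2$ blocks are contractions, but the second row of every completion has norm $\sqrt2$. For general contractions, conditions on the specified blocks suffice essentially only for block triangular patterns [Par78, JR86].

Second-order methods for semidefinite least squares [QS06, Toh08] and for nuclear norm approximation [LV09] therefore work with dense matrices of order $n$. Spectral functions of a sparse matrix can be *evaluated* quickly through shifted inverses [LLY+09]. This makes first-order iterations cheap, but the bounds on their number are polynomial in $1/\varepsilon$ or in $1/(\rho\delta)$. We know of no earlier worst-case bound for (2) or (4) that is subquadratic in $n$ and polylogarithmic in these quantities, even for tridiagonal data.

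Our main tool is a comparison lemma for matrix pencils (Lemma 2). For a single vector, it is the finite-dimensional case of Ameur's theorem on Hilbert couples [Ame03]. We need it for several vectors at once, and derive it from a theorem of Li and Sze [LS08]. The discretization uses geometrically spaced poles, a standard idea [New64, BT17]. Conic approximations of polylogarithmic size were found for other purposes by Ben-Tal and Nemirovski [BN01] and by Fawzi, Saunderson and Parrilo [FSP19].

## 3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_*$ for the nuclear norm. The restrictions of a matrix and of a vector to an index set $J$ are $M_J$ and $v_J$. Empty matrices are allowed. The results that we cite are stated in Appendix A.

Let $G$ be a graph on $\{1,\dots,n\}$, with $n\ge2$. Its *pattern* consists of the edges and the diagonal positions. A *partial matrix* $x$ assigns a number $x_{ij}=x_{ji}$ to each position of the pattern. A *completion* of $x$ is an $X\in\mathcal S^n$ with these entries. Define

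$$\partial_k=\{i\le k: i\text{ has a neighbor }j>k\},\qquad B_k=\partial_{k-1}\cup\{k\}.$$

Then $\partial_0=\partial_n=\emptyset$ and $\partial_k\subseteq B_k$. Every clique lies in the *bag* $B_k$ of its largest vertex. We denote by $w$ an upper bound on the sizes of the bags.

A tree decomposition of width $\tau$ gives a numbering with $w\le(\tau+1)(1+\log_2n)$. Number first a separator of at most $\tau+1$ vertices that leaves components of at most half the size. Then number the components one after another, recursively. Each $B_k$ is contained in the separators along one branch of the recursion.

A *matrix measure* is a finitely supported measure on $[-1,1]$ whose atoms are real positive semidefinite matrices.

## 4 A comparison lemma for matrix pencils

We begin with a version of the S-lemma for subspaces.

**Lemma 1** *Let $H_0,H_1$ be Hermitian forms on a finite-dimensional complex space. Suppose that for all $\alpha,\beta>0$ the form $\alpha H_0+\beta H_1$ is nonnegative on some subspace of dimension $k$. Then there is a subspace of dimension $k$ on which both forms are nonnegative.*

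**Proof.** Represent the forms by matrices and put

$$\hat H_0=H_0\oplus(-I_k)\oplus0_k,\qquad \hat H_1=H_1\oplus0_k\oplus(-I_k).$$

Every real combination $\alpha\hat H_0+\beta\hat H_1$ has at least $k$ nonnegative eigenvalues. They come from the second block if $\alpha\le0$, from the third if $\beta\le0$, and from the first otherwise. By Fact A1 there is an injective matrix with $k$ columns and row blocks $V_0,V_1,V_2$ such that

$$V_0^*H_0V_0=V_1^*V_1,\qquad V_0^*H_1V_0=V_2^*V_2.$$

If $V_0u=0$, then $V_1u=V_2u=0$, and so $u=0$. The range of $V_0$ is the required subspace. □

**Lemma 2** *Let $S(t)\in\mathcal S^k$ and $T(t)\in\mathcal S^l$ be affine in $t$ and positive definite for $|t|<\theta$. Let $E$ and $F$ be real matrices such that*

$$E^TS(t)^{-1}E\preceq F^TT(t)^{-1}F\qquad\text{for }|t|<\theta. \tag{5}$$

*Then there is a real matrix $W$, independent of $t$, such that*

$$WF=E,\qquad WT(t)W^T\preceq S(t)\quad\text{for }|t|\le\theta. \tag{6}$$

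**Proof.** Fix $|t|<\theta$. By (5), the rule $T(t)^{-1/2}Fu\mapsto S(t)^{-1/2}Eu$ defines a contraction on a subspace. Extend it by zero to a contraction $\Gamma$. Then $W_t=S(t)^{1/2}\Gamma T(t)^{-1/2}$ satisfies (6) at this one value of $t$.

On the space $\mathcal V=\{(u,v)\in\mathbb C^k\times\mathbb C^l:E^Tu=F^Tv\}$ consider the forms

$$H_t(u,v)=u^*S(t)u-v^*T(t)v.$$

The graph of $W_t^T$ is a $k$-dimensional subspace of $\mathcal V$ on which $H_t\ge0$. Every combination of $H_{-\theta}$ and $H_\theta$ with positive coefficients is a positive multiple of some $H_t$ with $|t|<\theta$. Lemma 1 therefore gives a $k$-dimensional subspace of $\mathcal V$ on which $H_t\ge0$ for all $|t|\le\theta$.

Since $T(0)\succ0$, on this subspace $u=0$ implies $v=0$. It is thus the graph of a complex matrix $V$, with $F^TV=E^T$ and $V^*T(t)V\preceq S(t)$. Write $V=V_1+iV_2$. Taking real parts gives

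$$F^TV_1=E^T,\qquad V_1^TT(t)V_1+V_2^TT(t)V_2\preceq S(t).$$

As $T(t)\succeq0$, we may take $W=V_1^T$. □

## 5 An exact decomposition

We build a completion one column at a time. By Lemma 2, all that must be remembered about the leading block $X_k$ is an upper bound on the function $t\mapsto[(I-tX_k)^{-1}]_{\partial_k}$.

### 5.1 The local inequality

Let $M$ be a symmetric matrix indexed by $B_k$, and $Q$ a symmetric matrix indexed by $\partial_k$. Separate the last index $k$ and put

$$M=\begin{bmatrix}P&p\\p^T&\pi\end{bmatrix},\qquad v=\begin{bmatrix}tp\\1\end{bmatrix},\qquad\sigma=1-tx_{kk}-t^2\pi. \tag{7}$$

We define

$$L_k(t;M,Q)=\begin{bmatrix}Q-(P\oplus0)_{\partial_k}&v_{\partial_k}\\ v_{\partial_k}^T&\sigma\end{bmatrix}. \tag{8}$$

This matrix is affine in $(x_{kk},M,Q)$. Extend $u\in\mathbb R^{\partial_k}$ by zeros to a vector $(u',u_k)$ indexed by $B_k$. The quadratic form of (8) at $(u,\alpha)$ is then

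$$u^TQu+2\alpha u_k+\alpha^2(1-tx_{kk})-\begin{bmatrix}u'\\-t\alpha\end{bmatrix}^TM\begin{bmatrix}u'\\-t\alpha\end{bmatrix}. \tag{9}$$

In particular, $L_k$ increases with $Q$ and decreases with $M$ in the semidefinite order.

**Lemma 3** *Let $Y$ be symmetric with $I-tY\succ0$, and let*

$$M=[F\ \ g]^T(I-tY)^{-1}[F\ \ g],\qquad \hat Y=\begin{bmatrix}Y&g\\g^T&x_{kk}\end{bmatrix},\qquad\hat F=F\oplus1.$$

*Then $\sigma$ is the Schur complement of $I-tY$ in $I-t\hat Y$. If $\sigma>0$, then*

$$\hat F^T(I-t\hat Y)^{-1}\hat F=(P\oplus0)+vv^T/\sigma, \tag{10}$$

*and $L_k(t;M,Q)\succeq0$ if and only if $Q$ dominates the restriction of (10) to $\partial_k$.*

**Proof.** The first claim is the definition of $\sigma$. With $z=(t(I-tY)^{-1}g,\,1)$, block inversion gives

$$(I-t\hat Y)^{-1}=\big((I-tY)^{-1}\oplus0\big)+zz^T/\sigma,$$

and $\hat F^Tz=v$. The last claim follows by taking the Schur complement of $\sigma$ in (8). □

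### 5.2 Reconstruction of a completion

For each $k$, let $\mu_k$ be a matrix measure indexed by $B_k$, and put

$$M_k(t)=\int\frac{d\mu_k(\lambda)}{1-t\lambda}.$$

We write $P_k(t)$, $p_k(t)$, $\pi_k(t)$ and $\sigma_k(t)$ for the quantities (7) associated with $M_k(t)$. Note that $P_{k+1}(t)$ is indexed by $\partial_k$. The matrix $P_{n+1}$ is empty. The next lemma allows the errors that will appear in Section 6.

**Lemma 4** *Let $0<\theta\le1$, $\xi\ge0$ and $c=(1+2\xi)^n$. Suppose that for all $k$,*

$$P_k(0)\preceq I,\qquad L_k\big(t;M_k(t),(1+\xi)P_{k+1}(t)\big)\succeq0\quad\text{for }|t|<\theta. \tag{11}$$

*Then there is $X\in\mathcal S^n$ with $\|X\|\le c/\theta$ such that, for all $k$ and all $i\in\partial_{k-1}$,*

$$X_{kk}=x_{kk},\qquad |X_{ik}-p_k(0)_i|^2\le(c-1)\pi_k(0),\qquad\sum_{j<k}X_{jk}^2\le c\,\pi_k(0). \tag{12}$$

*If $\xi=0$, then also $\det(I-tX)\ge\prod_k\sigma_k(t)$ for $|t|<\theta$.*

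**Proof.** Let $c_k=(1+2\xi)^k$. Let $E_k$ have as columns the coordinate vectors $e_i\in\mathbb R^k$, $i\in\partial_k$. We construct the leading blocks $X_k$ so that

$$S_k(t):=c_kI-tX_k\succ0,\qquad E_k^TS_k(t)^{-1}E_k\preceq P_{k+1}(t)\qquad\text{for }|t|<\theta. \tag{13}$$

For $k=0$ there is nothing to prove. Suppose that (13) holds for $k-1$.

Let $\mu_k$ have atoms $\Omega_a$ at the points $\lambda_a$. Put $Y=\bigoplus_a\lambda_aI$, and stack the matrices $\Omega_a^{1/2}$ to form $[F\ \ g]$. Then $M_k(t)$ has the form required in Lemma 3, with $\|F\|\le1$ and $\|g\|^2=\pi_k(0)$. By (13) and Lemma 2, there is a matrix $W$ (empty if $k=1$) such that

$$WF=E_{k-1},\qquad W(I-tY)W^T\preceq c_{k-1}I-tX_{k-1}.$$

Define

$$X_k=\begin{bmatrix}X_{k-1}&Wg\\(Wg)^T&x_{kk}\end{bmatrix},\qquad \hat W=W\oplus1,\qquad S'(t)=c_{k-1}I-tX_k.$$

The difference $S'(t)-\hat W(I-t\hat Y)\hat W^T$ is block diagonal, and both blocks are positive semidefinite. Hence

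$$\hat W(I-t\hat Y)\hat W^T\preceq S'(t). \tag{14}$$

Condition (11) includes $\sigma_k(t)\ge0$. So $I-t\hat Y\succeq0$ on $(-\theta,\theta)$, and by (14) the same is true of $S'(t)$. Both pencils are positive definite at $t=0$, and therefore on the whole open interval.

Inequality (14) says that $S'(t)^{-1/2}\hat W(I-t\hat Y)^{1/2}$ is a contraction. So is its transpose, which gives

$$\hat W^TS'(t)^{-1}\hat W\preceq(I-t\hat Y)^{-1}.$$

We multiply on both sides by $\hat F$ and use $\hat W\hat F=E_{k-1}\oplus1$ and (10):

$$[S'(t)^{-1}]_{B_k}\preceq(P_k(t)\oplus0)+vv^T/\sigma_k(t). \tag{15}$$

By (11) and Lemma 3, $[S'(t)^{-1}]_{\partial_k}\preceq(1+\xi)P_{k+1}(t)$. Moreover $S'(t)\preceq S'(t)+S'(-t)=2c_{k-1}I$, so that

$$(1+\xi)S'(t)\preceq S'(t)+2\xi c_{k-1}I=S_k(t).$$

This proves (13) for $k$. For $k=n$ it gives $\|X\|\le c/\theta$, where $X=X_n$.

We now verify (12). Setting $t=0$ shows that $\|W\|^2\le c$, which gives the last inequality. Let $f$ be the column of $F$ with index $i$. Since $Wf=e_i$,

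$$\|W^Te_i-f\|^2=\|W^Te_i\|^2-2+\|f\|^2\le c-1.$$

The middle inequality follows, because $X_{ik}-p_k(0)_i=(W^Te_i-f)^Tg$.

Finally let $\xi=0$. The last diagonal entry of (15) reads

$$\frac{\det(I-tX_{k-1})}{\det(I-tX_k)}\le\frac1{\sigma_k(t)}.$$

Multiplying over $k$ completes the proof. □

We call $\mu_1,\dots,\mu_n$ *admissible* for a partial matrix $x$ if, for every $k$,

$$\begin{gathered}P_k(0)=I,\qquad p_k(0)_i=x_{ik}\ \text{ for the neighbors }i<k\text{ of }k,\\ L_k\big(t;M_k(t),P_{k+1}(t)\big)\succeq0\ \text{ for }|t|<1.\end{gathered} \tag{16}$$

These conditions are jointly convex in $x$ and the measures. Each involves at most two consecutive bags.

**Theorem 1** *A partial matrix $x$ has a completion with $-I\preceq X\preceq I$ if and only if it has admissible measures. More precisely, any admissible measures yield such a completion with*

$$\|X\|_F^2\le\sum_{k=1}^n\big(x_{kk}^2+2\pi_k(0)\big),\qquad\det(I-tX)\ge\prod_{k=1}^n\sigma_k(t)\quad\text{for }|t|<1. \tag{17}$$

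*Conversely, any such completion yields admissible measures for which equality holds in (17).*

**Proof.** The first direction is Lemma 4 with $\theta=1$ and $\xi=0$.

Conversely, let $X$ be a completion with $\|X\|\le1$, and let $g$ be the part of its $k$th column above the diagonal. Give $\mu_k$ the atom $[E_{k-1}\ \ g]^T\Pi_\lambda[E_{k-1}\ \ g]$ at each eigenvalue $\lambda$ of the leading block $X_{k-1}$, where $\Pi_\lambda$ is the spectral projector. Then $P_k(0)=I$, $p_k(0)_i=X_{ik}$, $\pi_k(0)=\|g\|^2$, and

$$P_{k+1}(t)=[(I-tX_k)^{-1}]_{\partial_k}.$$

Lemma 3 with $Y=X_{k-1}$ gives (16). It also identifies $\sigma_k(t)$ as the $k$th pivot of $I-tX$. □

Theorem 1 covers other regularizers as well. Suppose that $f'$ is operator monotone on $(-1,1)$, as it is for the entropy $f(\lambda)=(1+\lambda)\log(1+\lambda)$. By Löwner's theorem [Bha97, Section V.4], $f'(\lambda)=f'(0)+\int\lambda(1-t\lambda)^{-1}d\nu(t)$ for a finite positive measure $\nu$ on $[-1,1]$. Hence

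$$\operatorname{tr}f(X)=nf(0)+f'(0)\operatorname{tr}X-\int\frac{\log\det(I-tX)+t\operatorname{tr}X}{t^2}\,d\nu(t),$$

where values at $0$ and $\pm1$ are limits. By (17), minimizing this over the completions amounts to replacing $\log\det(I-tX)$ by $\sum_k\log\sigma_k(t)$ and minimizing over admissible measures.

## 6 Discretization

Fix $0<\varepsilon<1$. Let $\ell$ be the smallest even integer with $2^{-\ell}\le\varepsilon^2/(100n)$, and put

$$\eta=2^{-\ell},\qquad\gamma=1+\eta,\qquad\theta=\frac{1-\eta}{1+\eta},\qquad d=\ell(2\ell+1).$$

With $a_j=(2^j-1)/(2^j+1)$, so that $a_{\pm\ell}=\pm\theta$, define

$$q(u)=\prod_{j=-\ell}^{\ell}(1-a_ju)^\ell,\qquad\beta(u)=\prod_{j=-\ell}^{\ell}\Big(\frac{u-a_j}{1-a_ju}\Big)^{\ell},\qquad\kappa(t,\lambda)=\frac{1-\beta(t)\beta(\lambda)}{1-t\lambda}.$$

Note that $\deg q\le d$ and that $\eta^d\le q\le2^d$ on $[-1,1]$.

**Lemma 5** *The function $q(t)q(\lambda)\kappa(t,\lambda)$ is a polynomial of degree less than $d$ in each variable. For $|t|\le\theta$ and $|\lambda|\le1$,*

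$$\kappa(t,\lambda)\le\frac1{1-t\lambda}\le\gamma\,\kappa(t,\lambda). \tag{18}$$

**Proof.** The polynomial $q(t)q(\lambda)(1-\beta(t)\beta(\lambda))$ has degree at most $d$ in each variable. It vanishes when $t\lambda=1$, because $\beta(1/t)=1/\beta(t)$. It is therefore divisible by $1-t\lambda$.

Each factor of $\beta$ lies in $[0,1]$ on $[-1,1]$. For $t\in[a_j,a_{j+1}]$ we have

$$0\le\frac{t-a_j}{1-a_jt}\le\frac{a_{j+1}-a_j}{1-a_ja_{j+1}}=\frac13.$$

Thus $0\le\beta(t)\beta(\lambda)\le3^{-\ell}\le\eta/2$. Now (18) follows from $\gamma(1-\eta/2)\ge1$. □

Let $\tilde M_k(t)=\int\kappa(t,\lambda)\,d\mu_k(\lambda)$, with leading block $\tilde P_k(t)$. We introduce scalars $s_k$ and impose, for each $k$,

$$P_k(0)\preceq I,\qquad x_{kk}^2+2\pi_k(0)\le s_k\le2, \tag{19a}$$

$$|p_k(0)_i-x_{ik}|\le\eta\quad\text{for the neighbors }i<k\text{ of }k, \tag{19b}$$

$$q(t)\,L_k\big(t;\tilde M_k(t),\gamma\tilde P_{k+1}(t)\big)\succeq0\quad\text{for }|t|\le\theta. \tag{19c}$$

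These conditions form a finite system of LMIs. By Lemma 5, they depend on $\mu_k$ only through the moments

$$m_{kj}=\int\frac{\lambda^j}{q(\lambda)}\,d\mu_k(\lambda),\qquad j=0,\dots,d,$$

and the dependence is affine. We take the moments as variables. By Fact A2(i), two LMIs express that they come from a matrix measure.

With $t=\theta u$, the left-hand side of (19c) is a matrix polynomial $N_k(u)$ of order at most $w+1$ and degree at most $d+2$. By Fact A2(ii), condition (19c) holds if and only if $N_k$ has Gram matrices $\Gamma_0,\Gamma_1\succeq0$. Up to symmetry, each entry of $\Gamma_0$ occurs in exactly one of the equations that match coefficients. We solve each equation for one such entry, so that only inequalities remain. From now on, (19) denotes the resulting system.

**Theorem 2** *For each vertex $k$, system (19) has $O(1)$ LMIs of order $O(w\log^2(n/\varepsilon))$. They involve only $s_k$, entries of $x$ in $B_k$, and auxiliary variables of the vertices $k$ and $k+1$. Moreover:*

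*i. For every $X\in\mathcal S^n$ with $\|X\|\le1$, system (19) has a solution in which $X$ completes $x$ and $\sum_ks_k=\|X\|_F^2$.*

*ii. For every solution of (19) there is $X\in\mathcal S^n$ with $\|X\|\le1$, $\|X\|_F^2\le\sum_ks_k$, and $|X_{ij}-x_{ij}|\le\varepsilon$ on the pattern.*

**Proof.** The sizes follow from $d=O(\log^2(n/\varepsilon))$, once the scalar inequalities are gathered in a diagonal block. By (18),

$$\tilde M_k(t)\preceq M_k(t)\preceq\gamma\tilde M_k(t)\qquad\text{for }|t|\le\theta. \tag{20}$$

For part i, take the measures of Theorem 1 and $s_k=x_{kk}^2+2\pi_k(0)$. Then $s_k\le2$, because the columns of $X$ have norm at most one. Condition (19c) follows from (16), (20) and the monotonicity of $L_k$.

For part ii, the same monotonicity gives

$$L_k\big(t;\gamma^{-1}M_k(t),\gamma P_{k+1}(t)\big)\succeq0.$$

So the measures $\mu_k/\gamma$ satisfy (11) with $\xi=\gamma^2-1\le3\eta$. Let $X'$ be the matrix given by Lemma 4. We have

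$$c\le e^{6n\eta}\le1+12n\eta,\qquad c/\theta\le1+21n\eta.$$

By (19a), $\pi_k(0)\le1$ and $|p_k(0)_i|\le1$. Hence (12) and (19b) give

$$|X'_{ik}-x_{ik}|\le\sqrt{12n\eta}+2\eta\ \text{ on the pattern},\qquad\|X'\|_F^2\le c\sum_ks_k.$$

The matrix $X=(\theta/c)X'$ satisfies both norm bounds, and $\|X-X'\|\le21n\eta$. Its entries on the pattern differ from those of $x$ by at most $\sqrt{12n\eta}+23n\eta\le\varepsilon$. □

For treewidth $\tau\ge1$, the numbering of Section 3 gives LMIs of order $O(\tau\log^3(n/\varepsilon))$. To apply an interior-point method, we also need bounds on the geometry of (19).

**Lemma 6** *There is $R=2^{O(\ell^3)}$ that bounds all coefficients and all solutions of (19), and such that some solution satisfies every LMI with margin $R^{-1}I$.*

**Proof.** The polynomials in Lemma 5 have coefficients of size $2^{O(d)}$, and $w$ may be taken at most $n\le2^\ell$. This bounds the coefficients. We also use the Gram matrices of $1,u,\dots,u^d$ on $[-1,1]$ for the weights $1$ and $1-u^2$. Their eigenvalues are at least $2^{-O(d)}$, because the corresponding orthonormal polynomials have coefficients of size $2^{O(d)}$.

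At any solution $M_k(0)\preceq2I$, so $\|m_{kj}\|\le2\eta^{-d}$. Conditions (19a) and (19b) bound $x$ and $s$. Integrating $\operatorname{tr}N_k(u)$ over $[-1,1]$ then bounds $\operatorname{tr}\Gamma_0$ and $\operatorname{tr}\Gamma_1$.

For the interior point, take $x=0$ and $s_k=1$. First give $\mu_k$ the single atom $a(I\oplus0)$ at $\lambda=0$, where $a=1-\eta/2$. Since $\beta(0)=0$, we have $\kappa(t,0)=1$. The form (9) for the matrix $L_k$ in (19c) is then

$$\eta a\|u'\|^2+(\gamma a-1)u_k^2+(u_k+\alpha)^2\ \ge\ \frac\eta9\big(\|u\|^2+\alpha^2\big).$$

Now add to $\mu_k$ the uniform probability measure on $[-1,1]$ multiplied by $(\eta^2/18)I$; only its moments matter. As $0\le\kappa\le1/\eta$, we still have $L_k\succeq(\eta/18)I$. Conditions (19a) and (19b) hold with margin $\eta/4$, and the moment LMIs hold with margin $2^{-O(d)}$.

Finally, $N_k(u)\succeq(\eta^{d+1}/18)I$ on $[-1,1]$. The polynomial with Gram matrices $\Gamma_0=I$ and $\Gamma_1=I$ is at most $(d+3)I$ there. Subtract $\zeta=\eta^{d+1}/(18(d+3))$ times this polynomial from $N_k$, apply Fact A2(ii), and add it back. This gives Gram matrices $\Gamma_0,\Gamma_1\succeq\zeta I$ for $N_k$. □

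## 7 Algorithm based on the decomposition

We count operations in exact real arithmetic, including square roots.

**Assumption 1** *A numbering of $G$ with bags of size at most $w$ is given. The matrices $C,A_1,\dots,A_m$ are supported on the pattern. With at most $w$ exceptions, each $A_i$ has all its nonzero rows in one bag.*

The last condition holds for every $A_i$ supported on a clique. The exceptions allow for constraints such as a prescribed trace. No rank or strict feasibility assumption is made. Throughout, $U\ge2$ bounds $n$, $m$, $\rho$, $1/\delta$, $1/\varepsilon$ and the absolute values of the entries of the data.

**Algorithm 7.1** Decomposition method for (4)

> ***Step 0. [Initialize]*** Set $\varepsilon'=U^{-c_0}$, for a sufficiently large absolute constant $c_0$.
>
> ***Step 1. [Decompose]*** Form system (19) for the accuracy $\varepsilon'$.
>
> ***Step 2. [Solve]*** Subject to (19), minimize to accuracy $\varepsilon'$ the function
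> $$\tilde\Phi(x,s)=C\bullet x+\tfrac12\rho\sum_ks_k+\tfrac1{2\delta}\|\mathcal Ax-b\|^2.$$
>
> ***Step 3. [Return]*** Return $x$ and $\tilde\Phi(x,s)$.

**Theorem 3** *Under Assumption 1, Algorithm 7.1 returns the optimal value of (4) to within $\varepsilon$. It also returns a partial matrix whose entries are within $\varepsilon$ of those of a feasible $\varepsilon$-optimal $X$. It can be implemented*

*i. deterministically, in $(n^{3/2}+m)(w\log U)^{O(1)}$ operations;*

*ii. with the randomized solver of Fact A4, in $(n+m)(w\log U)^{O(1)}$ operations, with high probability.*

**Proof.** Let $\Phi^*$ be the optimal value of (4). By Theorem 2(i), the minimum in Step 2 is at most $\Phi^*$. The function $\tilde\Phi$ is $U^{O(1)}$-Lipschitz in $x$ on $\{|x_{ij}|\le3\}$. So for a feasible $\varepsilon'$-optimal $(x,s)$, the matrix $X$ of Theorem 2(ii) satisfies

$$\Phi^*\le\Phi(X)\le\tilde\Phi(x,s)+U^{O(1)}\varepsilon'\le\Phi^*+U^{O(1)}\varepsilon'.$$

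This proves the claims on accuracy.

We next make the objective local. Assign each nonexceptional constraint to a bag that contains it. The residual of an exceptional constraint is a sum $\sum_k\alpha_k$, where $\alpha_k$ is affine in the entries of $x$ in $B_k$. For these we use

$$\Big(\sum_k\alpha_k\Big)^2=n\min\Big\{\sum_k(\alpha_k-z_k+z_{k-1})^2:\ z_0=z_n=0\Big\}.$$

The penalty becomes $\sum_kh_k$, where $h_k$ is a sum of squares of affine functions of $O(w^2)$ variables. A QR factorization reduces each $h_k$ to $O(w^2)$ squares, at a total cost of $(n+m)w^{O(1)}$. The epigraph of $h_k$ is then an LMI of order $O(w^2)$.

Add upper and lower bounds on all variables, large enough to retain an optimal point and an interior point. By Lemma 6, we obtain an LMI problem whose data and feasible set are bounded by some $R$, and which has a point of margin $1/R$, with $\log R=(w\log U)^{O(1)}$.

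Each variable can be assigned an interval of indices $k$ outside which it is not used. For $x_{ij}$ this is $\{k:i,j\in B_k\}$. The other intervals contain at most two indices. Each $k$ belongs to the intervals of at most $D=(w\log U)^{O(1)}$ variables, and its LMIs have total order at most $D$.

For part i, apply Fact A3. It takes $\sqrt n\,(w\log U)^{O(1)}$ Newton steps. In each Newton system, eliminate the variables in the order of the right ends of their intervals. Every pivot then has $O(D)$ neighbors, so a step costs $nD^{O(1)}$ operations.

For part ii, pass to the form (1). Take the slack matrices of all LMIs, including those of the bounds, as diagonal blocks of one matrix variable. Express each original variable through the slack of its lower bound. Every other slack entry is then defined by one equation, and these equations are linearly independent. The blocks belonging to $k$, together with the bound slacks of the variables whose intervals contain $k$, form the bags of a path decomposition. These bags have size $O(D)$, and each equation lies in one of them.

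Thus Fact A4 applies. If its output violates the LMIs by $\zeta$, mixing it with the interior point, with weight $R\zeta$, gives a feasible point. So a tolerance of $2^{-(w\log U)^{O(1)}}$ places the output within $\varepsilon'$ of a feasible $\varepsilon'$-optimal point. □

We now return to the regularized problem of [DGO12].

**Corollary 1** *Suppose that Assumption 1 holds, that $X_0$ is supported on the pattern, and that $U$ also bounds $1/\rho$, $\delta$ and the entries of $X_0$ and $y_0$. Within the operation counts of Theorem 3 one can compute a vector $y$ and a matrix $H$ supported on the pattern such that the solution of (2) satisfies*

$$\|y-y^*\|\le\varepsilon,\qquad\|H_+-X^*\|_F\le\varepsilon.$$

*One also obtains the entries of $X^*$ on the pattern to within $\varepsilon$.*

**Proof.** Eliminating $r$ turns the last term of the objective into $\frac1{2\delta}\|\mathcal AX-b-\delta y_0\|^2$. The objective is $\rho$-strongly convex, and its gradient at $0$ has norm $U^{O(1)}$. Hence $X^*\preceq2\omega I$ for some $\omega=U^{O(1)}$. The substitution $X=\omega(I+X')$ gives a problem of the form (4) that satisfies Assumption 1.

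A feasible $\varepsilon_1$-optimal $X$ has $\|X-X^*\|_F^2\le2\varepsilon_1/\rho$. Theorem 3 therefore gives the entries of $X^*$ on the pattern to any accuracy $U^{-O(1)}$. Compute $y$ from them by (3), and put $H=X_0+\rho^{-1}(\mathcal A^*y-C)$. These maps are $U^{O(1)}$-Lipschitz, and $H\mapsto H_+$ is nonexpansive. □

Since $\delta$ enters only through its logarithm, the dual regularization can be removed.

**Corollary 2** *Let $\mathcal A$ satisfy Assumption 1, and let $X_0$ be supported on the pattern, with entries bounded by $U$. Let $\bar X$ be the Frobenius projection of $X_0$ onto $\{X\succeq0:\mathcal AX=b\}$, and suppose that it has a multiplier $\bar y$ of norm $U^{O(1)}$. Within the operation counts of Theorem 3 one can compute $H$, supported on the pattern, with $\|H_+-\bar X\|_F\le\varepsilon$. The hypothesis on $\bar y$ always holds for the nearest correlation matrix problem [Hig02], where the constraints are $X_{ii}=1$.*

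**Proof.** Apply Corollary 1 with $C=0$, $\rho=1$ and $y_0=0$. The matrices $Z^*=X^*-X_0-\mathcal A^*y^*$ and $\bar Z=\bar X-X_0-\mathcal A^*\bar y$ are positive semidefinite, and are complementary to $X^*$ and $\bar X$ respectively. So $(Z^*-\bar Z)\bullet(X^*-\bar X)\le0$, that is,

$$\|X^*-\bar X\|_F^2\le(y^*-\bar y)^T\mathcal A(X^*-\bar X)=-\delta(y^*-\bar y)^Ty^*\le\tfrac14\delta\|\bar y\|^2.$$

It suffices to take $\delta=U^{-O(1)}$ small enough.

For correlation matrices, $I$ is strictly feasible, so a multiplier exists. We have $\|\bar X\|_F\le n$ and

$$\operatorname{tr}\bar Z=\bar Z\bullet(I-\bar X)=(\bar X-X_0)\bullet(I-\bar X).$$

This bounds $\bar Z$, and hence $\operatorname{Diag}(\bar y)=\bar X-X_0-\bar Z$. □

**Corollary 3** *Let Assumption 1 hold. Let $\phi(H)$ be either $\|H\|_*$ or the sum of the $r$ largest eigenvalues of $H$, for any $1\le r\le n$. Suppose that $\psi(y)=\phi(C-\mathcal A^*y)-b^Ty$ has a minimizer of norm at most $U$. Then an $\varepsilon$-minimizer of $\psi$ can be computed within the operation counts of Theorem 3.*

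**Proof.** Consider the nuclear norm first. By the minimax theorem, (4) with $\rho=0$ has the value

$$\min_{\|X\|\le1}\max_y\Big\{C\bullet X+y^T(b-\mathcal AX)-\tfrac12\delta\|y\|^2\Big\}=-\min_y\Big\{\psi(y)+\tfrac12\delta\|y\|^2\Big\}.$$

If $X_\delta$ solves (4), the minimizer on the right is $y_\delta=(b-\mathcal AX_\delta)/\delta$. For $\delta=\varepsilon/U^2$ we have $\psi(y_\delta)\le\min\psi+\varepsilon/2$. Any feasible $\varepsilon_1$-optimal $X$ satisfies $\|\mathcal A(X-X_\delta)\|^2\le2\delta\varepsilon_1$. So Theorem 3 gives $y_\delta$ to any accuracy $U^{-O(1)}$. This suffices, because $\psi$ is $U^{O(1)}$-Lipschitz.

The sum of the $r$ largest eigenvalues of $H$ equals

$$\min_z\Big\{rz+\tfrac12\|H-zI\|_*+\tfrac12\operatorname{tr}(H-zI)\Big\},$$

and the minimum is attained at the $r$th largest eigenvalue. This reduces the second case to the first, with $I$ as one more exceptional constraint matrix. □

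## 8 Discussion and future research

For bounded treewidth and local constraints, Frobenius regularization about a sparse center, or an upper bound on $X$, leaves the complexity of an SDP nearly linear. The classical decomposition passes one matrix from each bag to the next. Ours passes the resolvent of the part already eliminated, and $O(\log^2(n/\varepsilon))$ moments describe that function well enough.

The result has limits. The exponents in $(w\log U)^{O(1)}$ are large, the analysis is in exact arithmetic, and we have made no numerical experiments. An implementation should use an orthogonal rational basis in place of monomials. The center $X_0$ must be sparse. So Corollary 1 covers one regularized problem with arbitrarily small $\rho$ and $\delta$, but not a sequence of proximal steps centered at dense iterates.

Two questions seem natural. The first is whether the order of the blocks must grow as $\varepsilon\to0$ when the treewidth is fixed and $n$ is large. The second is which convex spectral functions admit such a decomposition. Theorem 1 gives an exact one whenever $f'$ is operator monotone, and we do not know what happens beyond this class.

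## A Appendix

We state the results used above.

**Fact A1** [LS08]. Let $H_0,H_1$ be complex Hermitian matrices. There is an injective matrix $V$ with $k$ columns and $V^*H_0V=V^*H_1V=0$ if and only if every real combination of $H_0$ and $H_1$ has at least $k$ nonnegative eigenvalues. This is the description of the rank-$k$ numerical range of $H_0+iH_1$ by half-planes, applied to the point $0$.

**Fact A2** [DS02]. Let $\Psi_e(u)=[I\ \ uI\ \cdots\ u^eI]^T$.

(i) Real symmetric matrices $m_0,\dots,m_{2e}$ are the power moments of a matrix measure on $[-1,1]$ if and only if

$$[m_{i+j}]_{i,j=0}^{e}\succeq0,\qquad[m_{i+j}-m_{i+j+2}]_{i,j=0}^{e-1}\succeq0.$$

Finite support is no restriction, by Carathéodory's theorem.

(ii) A real symmetric matrix polynomial $N$ of degree at most $2e$ is positive semidefinite on $[-1,1]$ if and only if

$$N(u)=\Psi_e(u)^T\Gamma_0\Psi_e(u)+(1-u^2)\Psi_{e-1}(u)^T\Gamma_1\Psi_{e-1}(u)$$

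for some $\Gamma_0,\Gamma_1\succeq0$.

**Fact A3** [NN94]. Consider a linear objective and LMIs of total order $N$ that include upper and lower bounds on each variable. Suppose that the data and the feasible set are bounded by $R$, and that some point satisfies the LMIs with margin $1/R$. The two-phase logarithmic barrier method finds a feasible $\varepsilon$-optimal point in $O(\sqrt N\log(NR/\varepsilon))$ Newton steps. The first phase uses one additional variable.

**Fact A4** [GS22]. We need only the following weak form of the result. Consider (1) with a variable of order $N$ and linearly independent constraints. Suppose that a tree decomposition with $O(N)$ bags of size at most $D$ is given, that it covers the pattern of $C$, and that each $A_i$ is supported in one bag. Suppose that the data and the feasible set are bounded by $R$, and that some feasible $X$ satisfies $X\succeq R^{-1}I$. Then a randomized algorithm finds, with high probability and in $N(D\log(NR/\varepsilon))^{O(1)}$ operations, a factored matrix $X\succeq0$ whose constraint violation and excess objective value are at most $\varepsilon$.
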